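# An Optimal Accelerated Projection Method for Symmetric Nonlinear Equations under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free complexity of finding a point with $\|E(x)\|\le\varepsilon$ when $E$ is Lipschitz continuous, has a symmetric Jacobian, and satisfies the Minty condition in place of monotonicity. Suppose that $E$ has Hölder smoothness of order $s\in(1,3]$. We construct a derivative-free inertial projection method that stores a fixed number of vectors and, given the smoothness constants, needs $O(\varepsilon^{-(s+3)/(2s)})$ evaluations of $E$. This is $O(\varepsilon^{-5/4})$ for a Lipschitz Jacobian and $O(\varepsilon^{-1})$ for a Lipschitz second derivative. We prove matching lower bounds in sufficiently high dimension, valid even for randomized methods that can evaluate the potential of $E$. For deterministic methods, bounds on any finite number of further derivatives do not improve the order $\varepsilon^{-1}$.

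**AMS subject classifications:** 65H10, 65K05, 90C26, 90C60

**Key words:** Symmetric nonlinear equations, derivative-free projection method, Minty condition, inertial acceleration, optimal complexity.

## 1 Introduction

Derivative-free projection (DFP) methods solve a large system of nonlinear equations (SoNE) $E(x)=0$ from values of $E$ and a few stored vectors. Following Solodov and Svaiter [18], they find a hyperplane that separates the iterate from the solutions and project onto it. Separation does not require monotonicity. It is enough that a solution $x^*$ satisfies the *Minty condition* $E(x)^\top(x-x^*)\ge0$ for all $x$ [20].

Many authors have tried to accelerate DFP methods with tools from minimization. Liu *et al.* [14] combined a Perry-type conjugate gradient direction, a spectral parameter derived from a Taylor expansion, and an inertial step. They proved convergence under Lipschitz continuity and the Minty condition, but gave no rate. Kimiaei *et al.* [9] obtained the bound $O(\varepsilon^{-2})$ for a broad family of conjugate gradient projection methods on monotone SoNEs. This is the order that Dang and Lan [7] had proved for the extragradient method under the Minty condition alone. Better orders are known when Jacobians are available [13], or when the bound may depend on the dimension [2].

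The natural setting for tools from minimization is the symmetric SoNE [11], in which $E=\nabla f$ but $f$ itself is unavailable. Here the Minty condition says that $f$ does not decrease along rays leaving $x^*$. It covers pseudo-convex and quasar-convex functions that have a minimizer. Hinder *et al.* [8] accelerated quasar-convex minimization, but their bound blows up as the quasar-convexity parameter tends to zero.

For arbitrary smooth $f$, Carmon *et al.* [4] and Li and Lin [12] obtained the bounds in the middle column of Table 1. Zhou [23] proved that the exponents $7/4$ and $5/3$ are optimal for deterministic methods, and Zhang *et al.* [22] extended the first of these lower bounds to randomized methods. To our knowledge, no better dimension-free bounds based on values of $E$ were available under the Minty condition.

**Table 1:** Evaluations needed for a symmetric Lipschitz SoNE under the Minty condition.

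| Additional smoothness | Earlier upper bound | This paper |
|---|---|---|
| $\nabla E$ Lipschitz | $O(\varepsilon^{-7/4})$ [12] | $\Theta(\varepsilon^{-5/4})$ |
| $\nabla^2E$ Lipschitz | $O(\varepsilon^{-5/3}\log\varepsilon^{-1})$, also using $f$ [4] | $\Theta(\varepsilon^{-1})$ |
| Finitely many further derivatives Lipschitz | as above | $\Theta(\varepsilon^{-1})$ for deterministic methods |

This leads us to ask how much acceleration of the kind sought in [14] is actually possible. We answer the question for symmetric SoNEs.

- We propose an inertial sweep projection (ISP) method. Let $E$ be $L$-Lipschitz and smooth of order $s\in(1,3]$ with constant $M$, and let $\|x_0-x^*\|\le D$. The method needs
$$O\Big(\Big(1+\frac{D^2}{R^2}\Big)\Big(1+\sqrt{\frac{LR}{\varepsilon}}\Big)\Big)\ \text{evaluations},\qquad R:=\Big(\frac{\varepsilon}{M}\Big)^{1/s}.\tag{1.1}$$
If every solution satisfies the Minty condition, its iterates converge to a solution.
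- We show that (1.1) is optimal up to a constant factor, even among randomized methods, whenever $\varepsilon/L\le R\le cD$ for an absolute constant $c>0$. This range contains all sufficiently small $\varepsilon$.
- We show that, for deterministic methods, the benefit of smoothness ends at $s=3$. The resulting order $\varepsilon^{-1}$ equals the optimal order for general *monotone* Lipschitz equations [21].

Section 2 describes the method, and Section 3 proves its complexity and convergence. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Motivation and algorithm

We consider
$$E(x)=0,\tag{2.1}$$
where $E:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz continuous and has a symmetric Jacobian. Thus $E=\nabla f$ for some $f$, which our method never evaluates. Norms are Euclidean norms or the induced operator norms, and $B(x,\rho)$ is a closed ball.

Write $s=p+\nu$ with $p\in\{1,2\}$ and $\nu\in(0,1]$. We call $E$ *smooth of order $s$ with constant $M>0$* if
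$$\|\nabla^pE(x)-\nabla^pE(y)\|\le M\|x-y\|^\nu,\qquad\forall x,y\in\mathbb R^n.\tag{2.2}$$

In the usual DFP scheme, the trial point is within $O(\|E(x_k)\|)$ of $x_k$. When the residual is about $\varepsilon$, a projection therefore moves the iterate by only $O(\varepsilon)$. We look for hyperplanes at the much larger distance $R$. For a center $x$, put
$$g(w)=f(w)+\frac{M}{s+1}\|w-x\|^{s+1},\qquad G(w)=\nabla g(w)=E(w)+M\|w-x\|^{s-1}(w-x).\tag{2.3}$$
Every approximate zero $z$ of $G$ gives a separating hyperplane at a distance from $x$ comparable to $\|z-x\|$. This is the projection-proximal idea of [19], with a high-order proximal term as in [17].

The difficulty is that $g$ is nonconvex. General methods for finding $z$ have a cost proportional to the decrease of $g$, and a large decrease need not produce a distant hyperplane. We handle this by enlarging the working radius $\rho$ as $g$ decreases. A final convexity test then forces the hyperplane to lie at a distance proportional to the enlarged radius.

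Fix the constants
$$H=32M,\qquad\theta=10^{-8},\qquad K=\theta^{-2}.$$
The following test uses three values of $E$.

**Test$(u,v)$ at radius $\rho$.** The input satisfies $\|u-v\|\le\rho/6$. If $u=v$, the test passes. Otherwise, set $e=(v-u)/\|v-u\|$. Let $Q$ be the quadratic polynomial that interpolates $t\mapsto e^\top G(u+te)$ at $-\rho,0,\rho$, and put $P(t)=\int_0^tQ$. If $P(t)\le-3H\rho^{s+1}$ for some $t\in\{\pm\rho/2,\pm\rho\}$, the test *fails* and delivers $u+te$. Otherwise it *passes*.

---

**Algorithm 1.** Sweep$(w_0,\rho)$.

All tests use the radius $\rho$. As soon as one fails, return the delivered point with the label "descent".

**Step 0.** Put $\ell=500K^3(L+M\rho^{s-1})$ and $\gamma_i=14\cdot4^{i-1}H\rho^{s-1}$. Let $S\ge1$ be the largest index with $\gamma_S\le\ell$. Put $J_i=\lceil18\sqrt{\ell/\gamma_i}\,\rceil$ for $i\le S$, and $J_{S+1}=1$. Let $t_0=1$ and $t_{j+1}=\big(1+\sqrt{1+4t_j^2}\big)/2$. Set $i:=1$.

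**Step 1.** Start stage $i$ with $u_0=v_0=w_{i-1}$ and
$$g_i(w)=g(w)+\sum_{l=1}^i\frac{\gamma_l}{2}\|w-w_{l-1}\|^2.$$

**Step 2.** For $j=0,\dots,J_i-1$, run Test$(u_j,v_j)$ and Test$(w_{i-1},v_j)$, and compute
$$u_{j+1}=v_j-\frac{\nabla g_i(v_j)}{4\ell},\qquad v_{j+1}=u_{j+1}+\frac{t_j-1}{t_{j+1}}(u_{j+1}-u_j).\tag{2.4}$$
If $\|u_{j+1}-w_0\|>\theta\rho$, immediately return $u_{j+1}$ with the label "descent".

**Step 3.** Put $w_i=u_{J_i}$. If $i\ge2$, run Test$(w_i,v_j)$ for the points $v_j$, $0\le j<J_{i-1}$, of stage $i-1$.

**Step 4.** If $i=S+1$, return $w_S$ with the label "stationary". Otherwise set $i:=i+1$ and go to Step 1.

---

**Algorithm 2.** ISP Method.

**Step 0.** Choose $x_0=y_0\in\mathbb R^n$ and $\varepsilon\ge0$. Set $k:=0$.

**Step 1.** If $\|E(y_k)\|\le\varepsilon$, stop. Otherwise define $g$ and $G$ by (2.3) with center $x_k$, and put
$$r_k=\max\Big\{\|y_k-x_k\|,\ \big(\|E(y_k)\|/M\big)^{1/s}\Big\},\qquad w:=y_k,\qquad\rho:=6r_k.\tag{2.5}$$

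**Step 2.** Compute $z=\mathrm{Sweep}(w,\rho)$. If the label is "descent", go to Step 3. If it is "stationary" and $\|z-y_k\|\le\rho/6$, run Test$(z,y_k)$ at radius $\rho$; on failure, replace $z$ by the delivered point and go to Step 3. In all remaining cases go to Step 4.

**Step 3.** Set $w:=z$. If, in iteration $k$, this is the $K$th visit to Step 3 with the present radius, set $\rho:=2\rho$. Go to Step 2.

**Step 4.** Put $y_{k+1}=z$ and $\rho_k=\rho$. If $\|z-x_k\|\le\rho_k/24$, take the *null step* $x_{k+1}=x_k$. Otherwise take the *projection step*
$$x_{k+1}=x_k-\frac{E(z)^\top(x_k-z)}{\|E(z)\|^2}E(z).\tag{2.6}$$
Set $k:=k+1$ and go to Step 1.

---

**Remark 2.1.**

(i) The method needs $L$, $M$ and $s$, but not $D$. The constants are chosen for ease of proof and are far too conservative for computation.

(ii) A fixed number of stored vectors suffices. Indeed, $\nabla g_i$ depends on the earlier points only through $\sum_l\gamma_lw_{l-1}$. The points needed in Step 3 of Algorithm 1 can be regenerated by repeating stage $i-1$.

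(iii) The recursion (2.4) is Nesterov's [16], and its analysis below follows [3]. Checking convexity along an accelerated run and exploiting a violation on a line is due to Carmon *et al.* [4]. Accumulating proximal terms comes from [1, 10]. We compare each stage with the output of the next one, since convexity cannot be tested at an unknown minimizer.

The first lemma shows that every test yields either a decrease of $g$ or an approximate convexity inequality.

**Lemma 2.1.** *Let $E=\nabla f$ satisfy* (2.2)*, and let $\|u-v\|\le\rho/6$. If* Test$(u,v)$ *fails, the delivered point $z$ satisfies $\|z-u\|\le\rho$ and $g(z)\le g(u)-H\rho^{s+1}$. If it passes, then*
$$g(u)\ge g(v)+G(v)^\top(u-v)-7H\rho^{s-1}\|u-v\|^2.\tag{2.7}$$

*Proof.* Assume $u\ne v$, and let $\phi(t)=e^\top G(u+te)$. We first show that $\phi^{(p)}$ is $\nu$-Hölder with constant $H$.

The term $E$ contributes at most $M$. After a shift of $t$, the other term of $\phi$ is $M\psi(t)$, where $\psi=t\varrho^\alpha$, $\varrho=\sqrt{t^2+b^2}$ for some $b\ge0$, and $\alpha=s-1$. With $\beta=t/\varrho$,
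$$\begin{aligned}\psi'&=\varrho^\alpha(1+\alpha\beta^2),\qquad\psi''=\alpha\varrho^{\alpha-1}\big(3\beta+(\alpha-2)\beta^3\big),\\ \psi'''&=\alpha\varrho^{\alpha-2}\big(3+6(\alpha-2)\beta^2+(\alpha-2)(\alpha-4)\beta^4\big).\end{aligned}$$
Hence $|\psi^{(p)}|\le6\varrho^\nu$, and $|\psi^{(p+1)}|\le22\varrho^{\nu-1}$ where $\varrho>0$. Let $h=|t-t'|$. If $\varrho(t)\le2h$, then $\varrho(t')\le3h$, so $|\psi^{(p)}(t)-\psi^{(p)}(t')|\le30h^\nu$. Otherwise $\varrho\ge h$ between $t$ and $t'$, and the difference is at most $22h^\nu$. This proves the Hölder bound.

Let $T$ be the Taylor polynomial of $\phi$ of degree $p$ at $0$, and let $\Delta=\phi-T$. On $[-\rho,\rho]$ we have $|\Delta|\le H\rho^s$ and $|\Delta'|\le H\rho^{s-1}$. With $\tau=t/\rho$,
$$Q(t)-T(t)=\Delta(\rho)\frac{\tau(\tau+1)}2+\Delta(-\rho)\frac{\tau(\tau-1)}2 .$$
Consequently,
$$|\phi-Q|\le2H\rho^s\quad(|t|\le\rho),\qquad|\phi'-Q'|\le2H\rho^{s-1}\quad(|t|\le\rho/2).\tag{2.8}$$
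The first bound gives $g(u+te)-g(u)\le P(t)+2H\rho^{s+1}$, which proves the assertion on failure.

Suppose that the test passes, and write $P(\rho\tau)=3H\rho^{s+1}(c_1\tau+c_2\tau^2+c_3\tau^3)$. The values at $\tau=\pm1$ and $\tau=\pm1/2$ give
$$|c_1+c_3|\le c_2+1,\qquad|c_1+c_3/4|\le c_2/2+2.$$
Thus $|c_3|\le2c_2+4$, and $2c_2+6c_3\tau\ge-4$ for $|\tau|\le1/6$. It follows that $Q'\ge-12H\rho^{s-1}$ on $[0,\rho/6]$. By (2.8), $\phi'\ge-14H\rho^{s-1}$ there, and integration yields (2.7). □

## 3 Convergence analysis

We analyze the ISP method under the following assumptions. The letter $C$ denotes absolute constants whose values may change from line to line.

**Assumption 3.1.** There is a point $x^*$ with $\|x_0-x^*\|\le D$ and
$$E(x)^\top(x-x^*)\ge0,\qquad\forall x\in\mathbb R^n.\tag{3.1}$$

**Remark 3.1.** Integrating (3.1) along segments shows that $x^*$ minimizes $f$. Hence $E(x^*)=0$, and $g$ is bounded below. In [14], condition (3.1) is imposed on every solution. Our complexity bound needs it for only one.

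**Assumption 3.2.** The mapping $E$ is $L$-Lipschitz continuous, has a symmetric Jacobian, and satisfies (2.2) with $s\in(1,3]$.

We use the decreasing function
$$\kappa(r):=1+\sqrt{L/(Mr^{s-1})},\qquad\text{for which}\quad\kappa(R)=1+\sqrt{LR/\varepsilon}.$$

**Lemma 3.1.** *Suppose that Assumption* 3.2 *holds. Suppose also that, on $B(w_0,\rho)$, the mapping $G$ is $\ell$-Lipschitz and $\|G\|\le\ell\rho$. Then* Sweep$(w_0,\rho)$ *uses at most $C\kappa(\rho)$ evaluations, and its output $z$ has the following properties.*

*(i) If the label is "descent", then $\|z-w_0\|\le2\rho$ and $g(z)\le g(w_0)-7H\rho^{s+1}/K$.*

*(ii) If the label is "stationary", then $\|z-w_0\|\le\theta\rho$, $g(z)\le g(w_0)$, and*
$$\|G(z)\|\le\tfrac12M(\rho/24)^s.\tag{3.2}$$

*Proof.* We have $\sum_iJ_i\le1+38\sqrt{\ell/\gamma_1}\le C\kappa(\rho)$. Each inertial step accounts for a bounded number of evaluations, which gives the cost.

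**Part I.** We establish a basic estimate for each stage. Until the sweep returns, all $u_j$ and $w_i$ lie in $B(w_0,\theta\rho)$, and all $v_j$ lie in $B(w_0,3\theta\rho)$. Thus every test is admissible.

For $i\le S$ we have $\sum_{l\le i}\gamma_l\le4\ell/3$. Hence $\nabla g_i$ is $4\ell$-Lipschitz on $B(w_0,\rho)$, and $\|\nabla g_i(v_j)\|\le2\ell\rho$. In particular, $u_{j+1}\in B(w_0,\rho)$, even when this point triggers a return. The single step of stage $S+1$ is a gradient step for $g_S$, so it also stays in this ball.

Fix a stage $i\le S$, and put $b_j=u_{j+1}-v_j$. If Test$(u,v_j)$ passes, then (2.7) and $\gamma_1=14H\rho^{s-1}$ give
$$g_i(u)\ge g_i(v_j)+\nabla g_i(v_j)^\top(u-v_j).$$
Lipschitz continuity gives $g_i(u_{j+1})\le g_i(v_j)-2\ell\|b_j\|^2$. Therefore
$$g_i(u_{j+1})-g_i(u)\le-2\ell\big(\|b_j\|^2+2b_j^\top(v_j-u)\big).\tag{3.3}$$

Let $w$ be a point such that Test$(w,v_j)$ and Test$(u_j,v_j)$ pass for all $j<J$. Put $\xi_j=t_jv_j-(t_j-1)u_j$. Then $\xi_0=w_{i-1}$, and $\xi_{j+1}=\xi_j+t_jb_j$ by (2.4). With $t_{-1}=0$ we have $t_j(t_j-1)=t_{j-1}^2$. Adding (3.3) for $u=u_j$ and $u=w$, with weights $t_j(t_j-1)$ and $t_j$, yields
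$$t_j^2\big(g_i(u_{j+1})-g_i(w)\big)-t_{j-1}^2\big(g_i(u_j)-g_i(w)\big)\le2\ell\big(\|\xi_j-w\|^2-\|\xi_{j+1}-w\|^2\big).$$
Summing and using $t_{J-1}\ge J/2$, we obtain
$$g_i(u_J)-g_i(w)\le\frac{8\ell}{J^2}\|w_{i-1}-w\|^2.\tag{3.4}$$

**Part II.** We prove (i). Put $g_0=g$. Taking $w=w_{i-1}$ in (3.4) shows that every iterate of a stage $i\le S$ satisfies
$$g_i(u_j)\le g_i(w_{i-1})=g_{i-1}(w_{i-1}).\tag{3.5}$$
This also holds in stage $S+1$, since there $g_S(u_1)\le g_S(w_S)-2\ell\|u_1-w_S\|^2$ and $\gamma_{S+1}/2\le2\ell$. By induction on $i$,
$$g(u_j)+\frac{\gamma_1}2\|u_j-w_0\|^2\le g_i(u_j)\le g(w_0).\tag{3.6}$$
An iterate that leaves $B(w_0,\theta\rho)$ therefore decreases $g$ by at least $\gamma_1\theta^2\rho^2/2=7H\rho^{s+1}/K$.

Moreover, the first argument $u$ of every test satisfies $g(u)\le g(w_0)$ by (3.6). By Lemma 2.1, a failed test delivers a point of $B(w_0,2\rho)$ with value at most $g(w_0)-H\rho^{s+1}$. This proves (i).

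**Part III.** We prove (ii). Now all tests have passed, and only (3.2) remains to be shown. Put $d_i=\|w_i-w_{i-1}\|$. For $i\le S$, apply (3.5) in stage $i+1$, and apply (3.4) in stage $i$ with $w=w_{i+1}$. This gives
$$2\gamma_id_{i+1}^2\le g_i(w_i)-g_i(w_{i+1})\le\frac{2\gamma_i}{81}(d_i+d_{i+1})^2.$$
Hence $d_{i+1}\le d_i/8$. Since $\ell<4^S\gamma_1$, we get $\|\nabla g_S(w_S)\|=4\ell d_{S+1}\le2\gamma_1d_1$. It follows that
$$\|G(w_S)\|\le2\gamma_1d_1+\sum_{l=1}^S\gamma_l\|w_S-w_{l-1}\|\le\Big(2+\frac87\sum_{l\ge1}2^{1-l}\Big)\gamma_1d_1\le5\gamma_1\theta\rho.$$
Finally, $5\gamma_1\theta\rho=2240\,\theta M\rho^s$ and $2240\,\theta\le\frac12\cdot24^{-3}$. This proves (3.2). □

The next lemma is the key to the complexity bound. Any enlargement of the radius is matched by a proportionally long projection step.

**Lemma 3.2.** *Suppose that Assumptions* 3.1 *and* 3.2 *hold. Every iteration of the ISP method that does not stop in Step* 1 *reaches Step* 4*. It does so with $\rho_k=6\cdot2^{l_k}r_k$ for an integer $l_k\ge0$, after at most $C(1+l_k)\kappa(r_k)$ evaluations. Put $h_k=\|x_{k+1}-x_k\|$.*

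*(i) At a null step, $l_k=0$ and $r_{k+1}\le r_k/2$.*

*(ii) At a projection step, $\rho_k\le72h_k$, $r_{k+1}\le5h_k$, and every $x^*$ satisfying* (3.1) *obeys*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2.\tag{3.7}$$

*Proof.* By (2.5),
$$\|G(y_k)\|\le2Mr_k^s.\tag{3.8}$$
We verify the hypotheses of Lemma 3.1 by induction over the sweeps. By Lemmas 2.1 and 3.1, each earlier visit to Step 3 at a radius $\rho'$ moved $w$ by at most $2\rho'$ and decreased $g$ by at least $7H(\rho')^{s+1}/K$. There are at most $K$ visits per radius. Hence $\|w-x_k\|\le r_k+4K\rho$, and so $B(w,\rho)\subset B(x_k,5K\rho)$.

The larger ball contains $y_k$, and $G$ is Lipschitz on it with constant $L+75K^2M\rho^{s-1}\le\ell$. By (3.8), on the same ball,
$$\|G\|\le2M\rho^s+6K\rho\,(L+75K^2M\rho^{s-1})\le\ell\rho.$$
Thus Lemma 3.1 applies to every sweep. Since $g$ is bounded below, Step 4 is reached. At most $K(1+l_k)$ sweeps are made, which gives the cost.

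Let $z=y_{k+1}$ and $\rho=\rho_k$. We claim that
$$l_k\ge1\quad\Longrightarrow\quad\|z-x_k\|>\rho/12.\tag{3.9}$$
If $l_k\ge1$, the $K$ decreases made at radius $\rho/2$ give
$$g(y_k)-g(z)\ge7H(\rho/2)^{s+1}\ge\tfrac7{16}H\rho^{s+1}.$$
Suppose that $\|z-y_k\|\le\rho/6$. Then Test$(z,y_k)$ has passed, so (2.7) and (3.8) imply
$$g(y_k)-g(z)\le\tfrac13M\rho^{s+1}+\tfrac7{36}H\rho^{s+1}<\tfrac7{16}H\rho^{s+1},$$
a contradiction. Thus $\|z-y_k\|>\rho/6$. Since $\|y_k-x_k\|\le r_k\le\rho/12$, (3.9) follows. We now treat the two kinds of step.

(A) At a null step, (3.9) forces $l_k=0$, so $\rho/24=r_k/4$. Then $\|z-x_k\|\le r_k/4$. By (2.3) and (3.2),
$$\|E(z)\|\le\tfrac32M(r_k/4)^s\le M(r_k/2)^s.$$
This proves (i).

(B) At a projection step, put $a=\|z-x_k\|>\rho/24$. By (3.2), $\|G(z)\|\le Ma^s/2$. Therefore
$$E(z)^\top(x_k-z)\ge\tfrac12Ma^{s+1},\qquad\|E(z)\|\le\tfrac32Ma^s.$$
So (2.6) is well defined, and $h_k\ge a/3\ge\rho/72$. The hyperplane onto which we project contains $z$, whence $\|z-x_{k+1}\|\le a$. Thus $r_{k+1}\le3a/2\le5h_k$. Finally, (3.1) gives $E(z)^\top(x_k-x^*)\ge E(z)^\top(x_k-z)$, and expanding $\|x_{k+1}-x^*\|^2$ yields (3.7). □

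**Theorem 3.1.** *Suppose that Assumptions* 3.1 *and* 3.2 *hold. Let $\varepsilon>0$ and $R=(\varepsilon/M)^{1/s}$. The ISP method finds $y_k$ with $\|E(y_k)\|\le\varepsilon$ after at most*
$$C_s\Big(1+\frac{D^2}{R^2}\Big)\Big(1+\sqrt{\frac{LR}\varepsilon}\Big)$$
*evaluations of $E$, where $C_s$ depends only on $s$. If $\varepsilon/L\le R\le D$, this is at most*
$$4C_s\,L^{1/2}M^{3/(2s)}D^2\,\varepsilon^{-(s+3)/(2s)}.$$

*Proof.* Before termination we have $r_k>R$, and (3.7) gives $\sum_kh_k^2\le D^2$.

**Part I.** We bound the cost of the projection steps. At such a step,
$$1+l_k\le4^{l_k}=\Big(\frac{\rho_k}{6r_k}\Big)^2\le\frac{144h_k^2}{R^2}.$$
Hence there are at most $144D^2/R^2$ of them, and together they cost at most $C\kappa(R)D^2/R^2$.

**Part II.** We bound the cost of the null steps. They form at most $1+144D^2/R^2$ runs of consecutive iterations. Within a run, $r_k$ is at least halved at each step. A run that starts with $r_k=r$ therefore costs at most
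$$C\Big(1+\log_2\frac rR+\frac{\sqrt{LR/\varepsilon}}{1-2^{-(s-1)/2}}\Big).$$
It remains to sum the logarithms.

A run that follows the projection step $k$ has $r\le5h_k$. The logarithms of all such runs thus sum to at most $CD^2/R^2$. For a run that starts at $k=0$, we use $\|E(x_0)\|\le LD$ to obtain
$$\frac{r_0}R\le\Big(\frac{r_0}R\Big)^s\le\frac{LR}\varepsilon\cdot\frac DR.$$
Its logarithm is at most $C(\kappa(R)+D^2/R^2)$. Adding the two parts proves the theorem. □

**Theorem 3.2.** *Suppose that Assumptions* 3.1 *and* 3.2 *hold and that every solution of* (2.1) *satisfies* (3.1)*. With $\varepsilon=0$, either the ISP method stops at a solution, or $\{x_k\}$ and $\{y_k\}$ converge to the same solution.*

*Proof.* Suppose that the method does not stop. By Lemma 3.2, $h_k\to0$ and $r_{k+1}\le\max\{r_k/2,5h_k\}$. Hence $r_k\to0$, so $\|y_k-x_k\|\to0$ and $E(y_k)\to0$. The sequence $\{x_k\}$ is bounded by (3.7), and any cluster point $\bar x$ solves (2.1). Applying (3.7) with $x^*=\bar x$ shows that $\|x_k-\bar x\|$ is non-increasing. It therefore tends to zero. □

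## 4 Lower bounds

We now show that Theorem 3.1 cannot be improved. A *method* produces points $x^{(1)},x^{(2)},\dots$, each a measurable function of the values of $E$ and $f$ at the earlier points. A randomized method may also use a random seed. The output counts as one of the points. The method may know the dimension and all constants, and we take $x_0=0$.

### 4.1 A chain that satisfies the Minty condition

We start from the chain of Carmon *et al.* [5]. As in Zhou [23], we apply the nonlinearity to a linear functional of part of each group of coordinates. Our quadratic part is chosen to preserve the Minty condition, and a localized form of that condition gives the residual bound.

Let $m,N\ge1$ be integers and $d=2Nm$. Divide $\{1,\dots,d\}$ into consecutive *cells* $I_1,\dots,I_N$ of length $2m$. The first $m$ indices of $I_j$ are called *passive*, and the last $m$ form *block* $j$. Let $q_j$ be the indicator vector of block $j$ divided by $\sqrt m$. Let $\pi(i)$ be the number of passive indices not exceeding $i$.

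Define the symmetric tridiagonal matrix $A$ by
$$y^\top Ay=m^2\sum_{i=1}^d(y_i-y_{i-1})^2,\qquad y_0:=0.$$
It is positive definite, and $\|A\|\le4m^2$. Put $\bar x=(1,\dots,1)^\top/\sqrt m$. Then $\|\bar x\|^2=2N$, $q_j^\top\bar x=1$, and $A\bar x$ is supported on the first coordinate.

Let $\eta\ge0$ be a smooth function with $\eta(t)\ge1$ for $|t|\ge1/4$, and define
$$F(x)=A(x-\bar x)+\sum_{j=1}^N\eta(a_j)(a_j-1)q_j,\qquad a_j=q_j^\top x.\tag{4.1}$$
This is a gradient field, and $F(x)^\top(x-\bar x)>0$ for $x\ne\bar x$.

**Lemma 4.1.** *Let $\delta=10^{-6}$. If $\|F(x)\|\le\delta$, then $a_N\ge0.9$.*

*Proof.* Put $w=\sqrt m(x-\bar x)$, $w_0=0$, and $Y=\max_i|w_i|$. Then $a_j-1$ is the mean of $w$ on block $j$. Define
$$\mathcal E_j=m\sum_{i\in I_j}(w_i-w_{i-1})^2+\eta(a_j)(a_j-1)^2,\qquad\mathcal E=\max_j\mathcal E_j.$$
By the Cauchy–Schwarz inequality, $w$ varies by at most $\sqrt{2\mathcal E}$ on each cell together with the preceding index. Also $|a_j-1|\le\max\{5/4,\sqrt{\mathcal E}\}$. Hence
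$$Y^2\le12(1+\mathcal E).\tag{4.2}$$

Fix $j$, let $\Lambda=10^4$, and define the weights
$$\omega_i=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{|\pi(i)/m-j|-1}{\Lambda}\Big\}\Big\},\qquad0\le i\le d.$$
They are constant on each block, and they equal $1$ on $I_j$ and the preceding index. At most $5\Lambda m$ of them are nonzero. Their increments are at most $1/(m\Lambda)$ in absolute value, and their total variation is at most $2$.

Take the inner product of $F(x)$ with the vector $(\omega_i^2w_i/\sqrt m)_{i=1}^d$, and use the identity
$$(w_i-w_{i-1})(\omega_i^2w_i-\omega_{i-1}^2w_{i-1})=(\omega_iw_i-\omega_{i-1}w_{i-1})^2-(\omega_i-\omega_{i-1})^2w_iw_{i-1}.$$
Every nonlinear term contributes a nonnegative amount, because the weights are constant on blocks. We obtain
$$\mathcal E_j-\frac{2Y^2}\Lambda\le\delta Y\sqrt{5\Lambda}\le\frac{Y^2}\Lambda+\frac54\delta^2\Lambda^2.$$
Maximizing over $j$ and using (4.2) gives $\mathcal E\le0.0036(1+\mathcal E)+0.000125$. Thus $\mathcal E<0.01$.

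With $a_0:=1$, it follows that $|a_{j+1}-a_j|\le2\sqrt{2\mathcal E}<0.3$. If $a_j\ge0.9$, then $a_{j+1}\ge0.6$. Hence $\eta(a_{j+1})\ge1$ and $|a_{j+1}-1|\le\sqrt{\mathcal E}<0.1$. Induction completes the proof. □

For $0\le t\le Nm$, let $i_t$ be the largest $i\le d$ with $\pi(i)\le t$. Then $i_0=0$ and $i_{Nm}=d$. For $t<Nm$ we will use three facts:

- $i_{t+1}\ge i_t+1$;
- every block is either contained in $\{1,\dots,i_t\}$ or disjoint from it;
- block $N$ is disjoint from $\{1,\dots,i_t\}$.

### 4.2 Lower bound I: Randomized methods

We first reduce arbitrary methods to span methods with random starting vectors. A related reduction for linear mappings appears in [6].

**Lemma 4.2.** *Let $\hat f\in C^1(\mathbb R^n)$ and $\hat E=\nabla\hat f$, and let $U$ be a Haar-distributed orthogonal matrix. Run a deterministic method for $k$ steps on the potential $x\mapsto\hat f(Ux)$, and put $X_t=Ux^{(t)}$. The run can be coupled with independent standard Gaussian vectors $Z_1,\dots,Z_k$ so that, almost surely,*
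$$X_t\in\operatorname{span}\{Z_1,\dots,Z_t,\hat E(X_1),\dots,\hat E(X_{t-1})\},\qquad t\le k.$$

*Proof.* We sample $U$ gradually. At each moment it has been specified as an isometry from a subspace $V$ onto a subspace $W$, both initially $\{0\}$. By invariance of Haar measure, its restriction $V^\perp\to W^\perp$ is uniformly distributed, conditionally on everything sampled so far.

The point $x^{(t)}$ is determined by the past. If its component $x'$ in $V^\perp$ is nonzero, then $Ux'/\|x'\|$ is uniform on the unit sphere of $W^\perp$. We generate it as the normalized projection of $Z_t$ onto $W^\perp$, and enlarge $V$ and $W$. This determines $X_t$, $\hat f(X_t)$ and $\hat E(X_t)$.

If $\hat E(X_t)$ has a nonzero component in the new $W^\perp$, we sample its preimage in the same way from independent randomness, and enlarge $V$ and $W$ again. This determines the answer $U^\top\hat E(X_t)$. After step $t$, the space $W$ is spanned by the vectors $X_i$ and $\hat E(X_i)$ with $i\le t$. The claim follows by induction. □

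**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $s\in(1,3]$ and $L,M,D,\varepsilon>0$, and suppose that $R=(\varepsilon/M)^{1/s}$ satisfies $\varepsilon/L\le R\le cD$. For every randomized method there are a dimension $n$ and a $C^\infty$ mapping $E$, with a unique zero and satisfying Assumptions* 3.1 *and* 3.2*, such that with probability at least $9/10$,*
$$\|E(x^{(t)})\|>\varepsilon\qquad\text{for all}\quad t\le c\,\frac{D^2}{R^2}\sqrt{\frac{LR}\varepsilon}.$$

*Proof.* We hide the chain among many copies of its linear part. Replication is also used against randomized methods in [24].

**Part I.** We construct an unscaled mapping. Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $[-1/8,1/8]$ and equals $1$ for $|t|\ge1/4$. Put $\Upsilon(t)=\int_1^t\eta(\tau)(\tau-1)\,d\tau$.

Let $n=dT$, with $T$ chosen later, and identify $\mathbb R^n$ with the $d\times T$ matrices under the Frobenius norm. With $e_1$ the first unit vector of $\mathbb R^T$, put
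$$\bar X=\bar xe_1^\top,\qquad\Phi(X)=\sum_{j=1}^N\Upsilon(q_j^\top Xe_1).$$
The $q_j$ are orthonormal, so $\|\nabla^k\Phi\|\le C$ for $k=2,3,4$. Moreover,
$$0\le\Phi(X)\le\tfrac12\|X-\bar X\|^2,\quad\|\nabla\Phi(X)\|\le\|X-\bar X\|,\quad\langle\nabla\Phi(X),X-\bar X\rangle\ge0.\tag{4.3}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $b\ge\max\{3,2\|\bar X\|\}$, let $\chi(X)=\chi_0(\log\|X\|/\log b)$, with $\chi(0)=1$. Its derivatives vanish unless $b\le\|X\|\le b^2$, and
$$\|\nabla^k\chi(X)\|\le\frac{C}{\|X\|^k\log b},\qquad1\le k\le4.\tag{4.4}$$
Define
$$\hat f(X)=\tfrac12\langle X-\bar X,A(X-\bar X)\rangle+\chi(X)\Phi(X),\qquad\hat E=\nabla\hat f.$$
By the product rule, (4.3) and (4.4), the derivatives of $\chi\Phi$ of orders $2,3,4$ are bounded by an absolute constant $C_1$. Thus $\hat E$ is $(4m^2+C_1)$-Lipschitz. Since $\min\{2,h\}\le2h^\nu$ for $h\ge0$, it is also smooth of order $s$ with constant $2C_1$.

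Let $\mu>0$ be the smallest eigenvalue of $A$. By (4.3) and (4.4), $\|\Phi\nabla\chi\|\le C\|X-\bar X\|/\log b$. Choose $b\ge4/\mu$, independently of $T$, so large that $C/\log b\le\mu/2$. Then
$$\langle\hat E(X),X-\bar X\rangle\ge\frac\mu2\|X-\bar X\|^2,\qquad\forall X.$$
Hence $\bar X$ is the unique zero and satisfies the Minty condition. Also $\|\hat E(X)\|\ge1$ when $\|X\|\ge b$. When $\|X\|<b$, the first column of $\hat E(X)$ is $F(Xe_1)$.

**Part II.** We show that $Nm$ points do not suffice. Fix the seed of the method and apply Lemma 4.2 with $k=Nm$. Let $\mathcal V\subset\mathbb R^T$ be the span of all rows of $Z_1,\dots,Z_{Nm}$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. By rotational invariance, $\mathbb E\|\Pi e_1\|^2\le Nmd/T$. For $T\ge640b^4Nmd$, Markov's inequality shows that
$$\|\Pi e_1\|\le1/(8b^2)\tag{4.5}$$
with probability at least $9/10$. Assume that (4.5) holds.

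Let $\mathcal S_t$ be the space of matrices whose first $i_t$ rows lie in $\mathcal V+\mathbb Re_1$ and whose other rows lie in $\mathcal V$. Let $t<Nm$ and $X\in\mathcal S_t$. For every block $j$ beyond $i_t$ we have $X^\top q_j\in\mathcal V$, and so
$$|q_j^\top Xe_1|\le1/8\qquad\text{if }\|X\|\le b^2.\tag{4.6}$$
Since $\chi(X)=0$ for $\|X\|>b^2$, it follows in all cases that $\chi(X)\nabla\Phi(X)\in\mathcal S_t$. The term $\Phi(X)\nabla\chi(X)$ is a multiple of $X$, and $A(X-\bar X)\in\mathcal S_{t+1}$. Thus $\hat E(X)\in\mathcal S_{t+1}$.

All $Z_i$ lie in $\mathcal S_0$. By Lemma 4.2 and induction, $X_t\in\mathcal S_{t-1}$ for $t\le Nm$. If $\|X_t\|<b$, then (4.6) with $j=N$ and Lemma 4.1 give $\|\hat E(X_t)\|>\delta$. If $\|X_t\|\ge b$, the same holds by Part I. Averaging over the seed and $U$, we find a fixed $U$ for which all these inequalities hold with probability at least $9/10$ over the seed.

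**Part III.** We rescale. Put
$$\sigma=\frac{16+2C_1}{\delta}R,\qquad m=\Big\lceil\sqrt{\frac{LR}\varepsilon}\Big\rceil,\qquad N=\Big\lfloor\frac{D^2}{2\sigma^2}\Big\rfloor,\qquad E(x)=\frac\varepsilon\delta U^\top\hat E\Big(\frac{Ux}\sigma\Big).$$
Since $LR/\varepsilon\ge1$, the Lipschitz constant of $E$ is at most $\varepsilon(4m^2+C_1)/(\delta\sigma)\le L$. Its constant in (2.2) is at most $2C_1\varepsilon/(\delta\sigma^s)\le M$. Its zero has norm $\sigma\sqrt{2N}\le D$.

For $c$ small enough, $N\ge D^2/(4\sigma^2)$ and $Nm\ge c(D/R)^2\sqrt{LR/\varepsilon}$. Applying Part II to the rescaled method proves the theorem. □

**Remark 4.1.** Choosing $M$ so that $R=\varepsilon/L$ gives the lower bound $c(LD/\varepsilon)^2$ for $\varepsilon\le cLD$. Thus Lipschitz continuity and the Minty condition alone, which are the assumptions of [14], allow no worst-case acceleration. For deterministic methods this special case is implicit in [5].

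### 4.3 Lower bound II: Higher-order smoothness

**Theorem 4.2.** *Fix an integer $k\ge1$ and positive numbers $D,L_1,\dots,L_k$. There is $c'>0$ such that the following holds for all sufficiently small $\varepsilon$. For every deterministic method there is a real-analytic mapping $E$ on some $\mathbb R^n$ such that:*

*(i) its Jacobian is symmetric, and $\|\nabla^lE\|\le L_l$ on $\mathbb R^n$ for $1\le l\le k$;*

*(ii) it has a zero of norm at most $D$, and every zero satisfies* (3.1)*;*

*(iii) $\|E(x^{(t)})\|>\varepsilon$ for all $t\le c'/\varepsilon$.*

*Proof.* For a small $\sigma\in(0,1]$, use the rational nonlinearity of [5] in (4.1):
$$\eta(t)=\frac{32t^2}{1+\sigma^2t^2},\qquad m=\lfloor1/\sigma\rfloor,\qquad N=\lfloor D^2/(2\sigma^2)\rfloor.$$
Then $\eta(t)\ge1$ for $|t|\ge1/4$. With $\tau_j=q_j^\top x$,
$$F_\sigma(x):=\sigma^3F(x/\sigma)=\sigma^2A(x-\sigma\bar x)+\sum_{j=1}^N\frac{32\tau_j^2(\tau_j-\sigma)}{1+\tau_j^2}\,q_j .$$
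We have $\|\sigma^2A\|\le4$. Each derivative of positive order of the scalar function in the sum is bounded uniformly in $\sigma$. Hence there is $\alpha>0$, depending only on $L_1,\dots,L_k$, such that $\alpha F_\sigma$ satisfies (i). Choose $\sigma$ by $\alpha\delta\sigma^3=\varepsilon$. Then $Nm\ge c'/\varepsilon$ for small $\varepsilon$.

Let $n=d+Nm$ and $E(x)=\alpha UF_\sigma(U^\top x)$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns. The zeros of $E$ are the points with $U^\top x=\sigma\bar x$, so (i) and (ii) hold.

We choose $U$ by the resisting oracle argument of [15]. When the method produces $x^{(t)}$, $t\le Nm$, fix the columns $i_{t-1}+1,\dots,i_t$ orthogonal to the earlier columns and to $x^{(1)},\dots,x^{(t)}$. Then $U^\top x^{(t)}$ is supported on the first $i_{t-1}$ coordinates. Since $\eta(0)=0$, the vector $F_\sigma(U^\top x^{(t)})$ is supported on the first $i_t$ coordinates.

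The values of $E$ and its potential at $x^{(t)}$ therefore depend only on columns already fixed, so the construction is consistent. For $t\le Nm$, the vector $U^\top x^{(t)}$ vanishes on block $N$. Lemma 4.1 gives $\|E(x^{(t)})\|>\alpha\sigma^3\delta=\varepsilon$. □

## 5 Conclusions

For symmetric Lipschitz SoNEs under the Minty condition, smoothness of order $s\in(1,3]$ leads to the optimal dimension-free complexity
$$\Theta\big(L^{1/2}M^{3/(2s)}D^2\varepsilon^{-(s+3)/(2s)}\big)\qquad\text{as }\varepsilon\to0.$$
An inertial hyperplane projection method attains it from values of $E$ and a fixed number of stored vectors, and randomization does not improve it. For deterministic methods, the exponent stays equal to $1$ at every higher order of smoothness.

The results are theoretical, and we make no claim about numerical performance. A version with practical constants that adapts to unknown $L$, $M$ and $s$ remains to be developed. We also leave open whether Theorem 4.2 extends to randomized methods.
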